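\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathcal{L}aw}

\begin{document}

\title{Schr\"odinger--F\"ollmer samplers attain the optimal query exponent
in a bounded number of rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Schr\"odinger--F\"ollmer sampler (SFS) is meant to sample multimodal distributions
without waiting for a Markov chain to mix. Its cost has two parts: the number of
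sequential steps and the number of evaluations of the target per step. We study how
small both can be for targets whose Schr\"odinger--F\"ollmer drift is bounded by $L$,
that is, for Gaussian measures reweighted by $e^F$ with $F$ an arbitrary $L$-Lipschitz
function. Vence-Nogueira recently proved that the optimal dimension-free number of
evaluations for this class is $e^{(1/8+o(1))L^2}$, using exponentially long Markov
chains. We show that the same exponent is attained with an absolute constant number of
sequential rounds. A particle version of SFS, using only values of $F$, reaches total
variation error $\epsilon$ in every dimension with $28$ rounds of
$\exp(L^2/8+\mathcal O(L\sqrt{\ln(L/\epsilon)}))$ parallel evaluations. Some adaptivity
is necessary: the best exponent is $1/2$ with one round and at least $9/50$ with two,
even if derivatives are available. The usual Euler scheme with Monte Carlo drift needs
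exponent at least $1/2$, whatever its step-size. The proof rests on a pathwise stability
estimate for the Schr\"odinger--F\"ollmer process.
\end{abstract}

\section{Introduction}
A basic task in Bayesian statistics, statistical physics and machine learning is to draw
a sample from
\begin{equation}\label{eq:target}
 \mu(\mathrm dx)\propto e^{-V(x)}\dd x,\qquad x\in\R^d,\quad d\gg1,
\end{equation}
when the potential $V$ is not convex and is accessible only through evaluations.
Langevin algorithms and other Markov chain methods run an ergodic process until it
forgets its starting point. For a multimodal target this can take exponentially many
steps, each of which has to wait for the previous one.

The Schr\"odinger--F\"ollmer sampler (SFS) of Huang et al.\ \cite{Huang} was proposed to
avoid this wait. Write $\mu\propto g\gamma$, where $\gamma$ is the standard Gaussian
measure, and let $Q_t$ be the heat semigroup. The diffusion
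\begin{equation}\label{eq:sde}
 \mathrm dX_t=f(X_t,t)\dd t+\mathrm dW_t,\qquad X_0=0,\qquad
 f(x,t)=\nabla\ln Q_{1-t}g(x),
\end{equation}
satisfies $X_1\sim\mu$. With step-size $h=1/N$ and $M$ fresh Gaussian vectors
$\xi_{k,j}$ per step, it is approximated by
\begin{equation}\label{eq:euler}
 \tilde Y_{k+1}=\tilde Y_k+h\,
 \frac{\sum_{j=1}^M\nabla g(\tilde Y_k+\sqrt{1-kh}\,\xi_{k,j})}
      {\sum_{j=1}^M g(\tilde Y_k+\sqrt{1-kh}\,\xi_{k,j})}
 +W_{(k+1)h}-W_{kh},\qquad \tilde Y_0=0.
\end{equation}
Wasserstein bounds for this scheme and its variants appear in \cite{Huang,WZ1,LWZ}.
Kaneko and Nakano \cite{KN} obtained a total variation bound of order $\sqrt h$ for the
exact drift, in terms of the relative Fisher information. For the Monte Carlo drift,
Wang and Zhang \cite{WZ} proved the total variation bound $Cd\,(h|\ln h|+1/M)$, assuming
that $g$ is bounded below and that $g$ and its first three derivatives are Lipschitz.
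Accuracy $\epsilon$ is thus reached with $\tilde{\mathcal O}(d/\epsilon)$ sequential
rounds of $\mathcal O(d/\epsilon)$ parallel evaluations.

In such bounds the difficulty caused by multimodality sits in the constant. A natural
measure of it is the size $L$ of the drift, which is also the Lipschitz constant of
$F=\ln g$. Importance resampling needs one round and about $e^{L^2/2}$ evaluations in
the worst case (compare \cite{CD}). Very recently, Vence-Nogueira \cite{VN} proved that
the optimal dimension-free number of evaluations of $F$ is $\Theta(Le^{L^2/8})$, for
exact as well as approximate sampling. This fourth-root improvement relies on
ergodicity: the algorithm runs proximal Markov chains whose length is itself
exponential in $L^2$. On the parallel side, logarithmic Sobolev inequalities give
samplers whose depth is polylogarithmic in $d$ but grows with the condition number
\cite{ACV}. Even well-conditioned log-concave targets need $\Omega(\ln d)$ rounds of
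polynomially many queries \cite{Dog}. This leaves the following question.

\medskip
{\it Can a finite-horizon sampler match the optimal cost of multimodal sampling, and
\textbf{how many sequential steps} does it need?}
\medskip

We show that it can, at the level of the exponent, and that the number of steps need
not grow with $d$, $L$ or $1/\epsilon$.

Our sampler moves a population of Brownian particles and resamples it at a few random
times, with weights built from $g(X_t/\sqrt t)$. Consider a typical path of
\eqref{eq:sde}. A population of size $e^{L^2/8}$ can follow it in a single step until
its likelihood ratio reaches $e^{L^2/8}$. At that time the normalized weight of the path
is $e^{\eta L^2}$ for some essentially nonnegative $\eta$. Resampling turns this surplus
into further progress, and each step roughly doubles it. If $\eta$ exceeds a small
absolute constant, boundedly many steps reach time $1$.

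The difficulty is that $\eta$ may tend to zero, so that doubling alone needs an
unbounded number of steps. We prove that a path with small surplus is rigid. After
boundedly many doublings, however small $\eta$ is, it passes through points where the
local slope of $F$ is almost aligned with all of its remaining drift. One long step
biased by this slope then reaches time $1$, at a cost below $e^{L^2/8}$.

Our contributions are as follows.
\begin{itemize}
\item For every $L$-Lipschitz $F$ and every $d$, our sampler has total variation error at
most $\epsilon$ with
\[
 N=28\ \text{ rounds of }\ M\le\exp\Big(\tfrac18L^2+CL\sqrt{\ln(L/\epsilon)}\Big)
 \ \text{ evaluations of }F
\]
(Theorem \ref{thm:upper}). It uses neither derivatives nor the normalizing constant. By
\cite{VN}, no number of rounds gives a smaller exponent for the total cost.
\item With one round the optimal exponent is $1/2$, and with two rounds it is at least
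$9/50>1/8$ (Theorem \ref{thm:lower}). Hence the least number of rounds that attains the
exponent $1/8$ is an absolute constant between $3$ and $28$.
\item The scheme \eqref{eq:euler} needs $M\ge e^{(1/2-o(1))L^2}$ for every step-size
(Proposition \ref{prop:euler}). In the worst case, its many steps give no better
exponent than one round of importance resampling.
\end{itemize}

Several ingredients are borrowed. Particle systems with look-ahead weights are classical
\cite{PS,DM}. Their size-biased description is the conditional particle filter of
\cite{ADH}, which we analyze in the spirit of \cite{LPP}. Harmonic means of conditional
runs are used as weights in \cite{LCM}. Biasing signs in the direction of a slope is the
idea of the Barker proposal \cite{LZa}, and a version with symmetric differences along
Gaussian vectors appears in \cite{VN}. Our stability estimate is a pathwise relative of
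the argument of Otto and Villani \cite{OV} and uses the forward--backward decomposition
of \cite{LZ}; see \cite{Lehec,ELS} for related uses of the F\"ollmer drift. The lower
bounds combine the hidden cap of \cite{VN} with Nemirovski's idea of revealing one
direction per round \cite{Nem}.

Section \ref{sec:sfp} fixes the setting. Section \ref{sec:sfs} describes the sampler and
states the main results. Section \ref{sec:prelim} collects preliminary estimates, and
Section \ref{sec:proof} proves the two theorems. Section \ref{sec:concl} lists open
problems. Two lemmas and Proposition \ref{prop:euler} are proved in the appendices.

\section{Schr\"odinger--F\"ollmer diffusion with bounded drift}\label{sec:sfp}

\subsection{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner
product, $\gamma=\mathcal N(0,\mathbf I_d)$, and $\|\cdot\|_p$ for the norm of
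$L^p(\gamma)$. For $\xi\sim\gamma$, the heat and Mehler operators are
\[
 Q_t\phi(x)=\E\phi(x+\sqrt t\,\xi),\qquad
 \mathcal U_r\phi(x)=\E\phi(rx+\sqrt{1-r^2}\,\xi).
\]
We set $\|\nu_1-\nu_2\|_{\TV}=\sup_A|\nu_1(A)-\nu_2(A)|$, which is half the distance used
in \cite{WZ}. The letters $C,c$ denote positive absolute constants that may change from
line to line. We use the following standard facts; see \cite[Chapter 5]{BGL} for the
first two.
\begin{itemize}
\item[(F1)] Suppose that a probability measure satisfies a logarithmic Sobolev inequality
with constant $\varsigma$, normalized so that $\varsigma=1$ for standard Gaussian
measures. Then every $\ell$-Lipschitz $G$ has variance at most $\varsigma\ell^2$, and
for $s\in\R$ and $u\ge0$,
\[
 \E e^{s(G-\E G)}\le e^{\varsigma s^2\ell^2/2},\qquad
 \PP(G-\E G>u)\le e^{-u^2/(2\varsigma\ell^2)}.
\]
Products of such measures have the same constant. A change of measure with density in
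$[1-\omega,1+\omega]$ multiplies the constant by at most $(1+\omega)/(1-\omega)$.
\item[(F2)] The operator $\mathcal U_r$ multiplies the Hermite component of degree $k$ by
$r^k$, and $\|\mathcal U_r\phi\|_p\le\|\phi\|_2$ if $p\ge2$ and $r^2\le1/(p-1)$. If
$\xi,\xi'$ are jointly Gaussian with law $\gamma$ and correlation $r$, then
$\E[\phi_1(\xi)\phi_2(\xi')]\le\|\phi_1\|_p\|\phi_2\|_q$ for $p,q>1$ with
$(p-1)(q-1)\ge r^2$.
\item[(F3)] A continuous martingale that starts at $0$ and has quadratic variation at
most $v$ ever exceeds $u\ge0$ with probability at most $e^{-u^2/(2v)}$.
\end{itemize}

\subsection{The Schr\"odinger--F\"ollmer process (SFP)}
\begin{assumption}\label{ass}
The target is $\mu=Z^{-1}g\gamma$, where $g=e^F$, $Z=\int g\dd\gamma$, and
$F:\R^d\to\R$ is $L$-Lipschitz for a known $L\ge2$.
\end{assumption}

A temperature $\beta$ as in \cite{WZ1,WZ} is absorbed by rescaling space: take
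$F(x)=-V(\sqrt\beta x)+\|x\|^2/2$ and multiply the output by $\sqrt\beta$. If the density
ratio is $L_g$-Lipschitz and at least $\rho$, as assumed there, then Assumption \ref{ass}
holds with $L=2\vee(\sqrt\beta L_g/\rho)$. It also holds for every mixture of the laws
$\mathcal N(\alpha,\mathbf I_d)$ with $\|\alpha\|\le L$.

\begin{defn}
An algorithm has $N$ rounds and width $M$ if it evaluates $F$ in at most $N$ batches of
at most $M$ points, each batch being chosen from its internal randomness and the answers
to earlier batches. It knows $d$, $L$ and the required accuracy, and it may output any
point. Other computations are not counted.
\end{defn}

Our samplers are unchanged when a constant is added to $F$, so \emph{we analyze them with
$Z=1$}. Let $\PP$ be the Wiener measure on paths $(X_t)_{t\in[0,1]}$ reweighted by
$g(X_1)$. Under $\PP$ we have $X_1\sim\mu$, and given $X_1$ the path is a Brownian bridge.
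Put
\[
 H_t=\ln Q_{1-t}g(X_t),\qquad f_t=f(X_t,t),\qquad Y_t=X_t/\sqrt t .
\]
The density of $\PP$ up to time $t$ is $e^{H_t}$. Since $\ln Q_{1-t}g$ is $L$-Lipschitz,
$\|f_t\|\le L$. By Girsanov's theorem and It\^o's formula, $X$ solves \eqref{eq:sde} for a
$\PP$-Brownian motion $W$, and
\begin{equation}\label{eq:ito}
 H_t=\frac12\int_0^t\|f_r\|^2\dd r+\int_0^t\langle f_r,\mathrm dW_r\rangle,
 \qquad H_1=F(X_1).
\end{equation}
Together with (F1) and (F3), this gives
\begin{equation}\label{eq:tail}
 -\frac{L^2}2\le\int F\dd\gamma\le0,\qquad \int g^2\dd\gamma\le e^{2L^2},\qquad
 \mu\Big(F>\frac{L^2}2+u\Big)\le e^{-u^2/(2L^2)}\quad(u\ge0).
\end{equation}

\section{Schr\"odinger--F\"ollmer samplers with boundedly many steps}\label{sec:sfs}

\subsection{The particle system}
We first define a step from $x$ at time $r\in(0,1)$ to time $1$. It imitates an Euler
step with drift $\frac45\nabla F(x/\sqrt r)$, but uses only values of $F$. Let
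$K=\lceil L^8\rceil$, $\tau=(L\sqrt d)^{-1}$ and $\omega=10^{-4}$. For $z\in\R^d$ put
\[
 D_{r,x}(z)=\sqrt{1-r}\;\frac{F(x/\sqrt r+\tau z)-F(x/\sqrt r-\tau z)}{2\tau},
\]
and let $\alpha_{r,x}(z)$ be $\frac45K^{-1/2}D_{r,x}(z)$ clipped to $[-\omega,\omega]$.
For $\zeta=(\zeta_1,\dots,\zeta_K)\in(\R^d)^K$ put
\begin{equation}\label{eq:guided}
\begin{gathered}
 J_{r,x}(\zeta)=\prod_{k=1}^K\big(1+\alpha_{r,x}(\zeta_k)\big),\qquad
 \mathrm{end}_{r,x}(\zeta)=x+\sqrt{\tfrac{1-r}K}\sum_{k=1}^K\zeta_k,\\
 q_{r,x}(\zeta)=\frac{g(\mathrm{end}_{r,x}(\zeta))}{J_{r,x}(\zeta)}.
\end{gathered}
\end{equation}
Since $\alpha_{r,x}$ is odd, $\Lambda_{r,x}=J_{r,x}\gamma^{\otimes K}$ is a probability
measure. To sample it, draw independent $z_k\sim\gamma$, and set $\zeta_k=z_k$ with
probability $(1+\alpha_{r,x}(z_k))/2$ and $\zeta_k=-z_k$ otherwise. This takes one round
of $2K$ evaluations, and computing $q_{r,x}(\zeta)$ takes one more round. Under
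$\Lambda_{r,x}$, the mean of $q_{r,x}$ is $Q_{1-r}g(x)$.

A \emph{plan} consists of times $0=t_0<t_1<\dots<t_n<t_{n+1}=1$ and a type. It is either
\emph{plain}, with $0\le n\le13$, or \emph{guided}, with $1\le n\le11$. To draw a
\emph{random plan}, choose one of these $25$ combinations of type and $n$ uniformly, and
let $t_1,\dots,t_n$ be the order statistics of independent uniform variables on $(0,1)$.

A plan defines a chain with stages $j=1,\dots,n+1$ and scores $\psi_j$, starting from
$x_0=0$ and $\psi_0=1$.
\begin{itemize}
\item In a plain plan, stage $j$ draws
$x_j\sim\mathcal N(x_{j-1},(t_j-t_{j-1})\mathbf I_d)$ and sets $\psi_j=g(x_j/\sqrt{t_j})$.
\item In a guided plan, only the last two stages differ. Stage $n$ draws $x_n$ as above,
then $\zeta'\sim\Lambda_{t_n,x_n}$, and sets $\psi_n=q_{t_n,x_n}(\zeta')$. Stage $n+1$
draws a fresh $\zeta\sim\Lambda_{t_n,x_n}$ and sets
$x_{n+1}=\mathrm{end}_{t_n,x_n}(\zeta)$ and $\psi_{n+1}=q_{t_n,x_n}(\zeta)$.
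\end{itemize}
Every $\psi_j$ has mean $Z=1$. We call the law of the chain reweighted by $\psi_{n+1}$ the
\emph{spine law}. It is realized by taking $x_j=X_{t_j}$ under $\PP$. In a guided plan,
$\zeta$ then consists of the increments of $X$ over $K$ equal subintervals of $[t_n,1]$,
divided by $\sqrt{(1-t_n)/K}$, and $\zeta'$ has conditional law $\Lambda_{t_n,x_n}$ given
$X$.

A \emph{free run} with $m$ particles proceeds as follows. A particle at stage $j$ is a
trajectory of the chain up to that stage, with weight $w_j=\psi_j/\psi_{j-1}$. Stage $1$
consists of $m$ independent particles. At each later stage, each of the $m$ new
particles independently picks a parent with probability proportional to its weight and
extends it by one stage. Finally one particle of stage $n+1$ is selected with
probability proportional to its weight. The run returns its endpoint $x_{n+1}$ and
$\hat Z=\hat Z_{n+1}$, where
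\[
 \hat Z_j=\prod_{k=1}^j\Big(\frac1m\sum_{i=1}^mw_k^i\Big),\qquad \hat Z_0=1.
\]

A run \emph{pinned to a trajectory} is the same, except that the first particle of each
stage is forced to be the initial part of that trajectory. A run \emph{pinned at
$y\in\R^d$} is pinned to a trajectory drawn from the spine law given $x_{n+1}=y$. This
trajectory is obtained as above from a Brownian bridge between $0$ and $y$.

A free or pinned run takes $n+1$ rounds for a plain plan and $n+3$ rounds for a guided
plan. It therefore has at most $14$ rounds and width at most $2Km$.

\subsection{The sampler and its error bounds}
Given integers $m,R_1,R_2$, the sampler executes Steps 1--3 independently $R_2$ times in
parallel, and then Step 4.
\begin{enumerate}
\item Make a free run with a random plan, obtaining a point $y$ and a value
$\hat Z^{(1)}$.
\item In parallel, make $R_1-1$ independent runs pinned at $y$, each with a fresh random
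plan, obtaining $\hat Z^{(2)},\dots,\hat Z^{(R_1)}$.
\item Give $y$ the weight $\overline Z=R_1\big/\sum_{i=1}^{R_1}(1/\hat Z^{(i)})$.
\item Output one of the $R_2$ points, with probability proportional to its weight.
\end{enumerate}
This takes at most $28$ rounds and has width at most $2KmR_1R_2$. Different parts of
$\mu$ may need different plans. The harmonic mean in Step 3 makes it enough that one of
the $R_1$ runs suits the point $y$.

\begin{thm}[Main result: the optimal exponent in boundedly many rounds]\label{thm:upper}
There is an absolute constant $C$ with the following property. For all $d\ge1$, $L\ge2$
and $\epsilon\in(0,1/4]$, there is an algorithm with $28$ rounds and width
\[
 M\le\exp\Big(\frac{L^2}8+CL\sqrt{\ln(L/\epsilon)}\Big)
\]
whose output $\hat Y$ satisfies $\|\Law(\hat Y)-\mu\|_{\TV}\le\epsilon$ for every target
obeying Assumption \ref{ass}.
\end{thm}

The algorithm is the sampler above, unless $\ln(L/\epsilon)$ is at least of order $L^2$,
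in which case rejection sampling already gives the bound.

Let $\mathsf M_N(L)$ be the least $M$ such that, in every dimension, some algorithm with
$N$ rounds and width $M$ has total variation error at most $1/4$ for all targets obeying
Assumption \ref{ass}.

\begin{thm}[Main result: dependence on the number of rounds]\label{thm:lower}
As $L\to\infty$,
\begin{itemize}
\item[(a)] $\ln\mathsf M_1(L)=(\frac12+o(1))L^2$;
\item[(b)] $\ln\mathsf M_2(L)\ge(\frac9{50}-o(1))L^2$;
\item[(c)] $\inf_{N\ge1}\ln(N\mathsf M_N(L))\ge(\frac18-o(1))L^2$, and
$\ln\mathsf M_N(L)=(\frac18+o(1))L^2$ for each fixed $N\ge28$.
\end{itemize}
The lower bounds remain true if a query at $x$ reveals the germ of $F$ at $x$, and hence
all derivatives that exist there.
\end{thm}

For value queries, the lower bound in (c) is due to \cite{VN} in a sharper form. We
include it because one construction gives all three lower bounds. The next statement,
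proved in Appendix \ref{app:euler}, shows that no choice of step-size lets
\eqref{eq:euler} reach the optimal exponent.

\begin{prop}\label{prop:euler}
Let $d=1$ and $\mu=\frac12\mathcal N(0,1)+\frac12\mathcal N(L,1)$, and fix
$\alpha\in(0,1)$. If $M\le e^{\alpha^2L^2/2}$, then the scheme \eqref{eq:euler} satisfies
$\|\Law(\tilde Y_N)-\mu\|_{\TV}\ge\frac12-o(1)$ as $L\to\infty$, uniformly in $N$.
\end{prop}

Compared with \cite{WZ}, Theorem \ref{thm:upper} replaces
$\tilde{\mathcal O}(d/\epsilon)$ rounds by $28$ on a larger class of targets, and it
identifies the exponential dependence on the size of the drift. Compared with \cite{VN},
it uses the same oracle and the same class, and it reduces the sequential depth from
exponential to constant. In return our sampler is approximate, and for fixed $\epsilon$
our bound on its total cost exceeds the optimum by a factor
$e^{\mathcal O(L\sqrt{\ln L})}$.

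\section{Preliminary results}\label{sec:prelim}
Throughout this section Assumption \ref{ass} holds, $\epsilon\in(0,1/4]$, and
\begin{equation}\label{eq:regime}
 \lambda:=\ln(L/\epsilon)\le c_0L^2,\qquad \delta:=C_0\sqrt\lambda/L,\qquad
 m:=\big\lceil e^{(1/8+7\delta)L^2}\big\rceil .
\end{equation}
Here $C_0\ge1$ is a large absolute constant. The small absolute constant $c_0$ is chosen
afterwards, and in particular $1/L\le\delta\le1/100$.

\subsection{A priori estimates of the SFP}
The function $\tilde F=Q_{\tau^2}F$ is smooth and $L$-Lipschitz, and
$|\tilde F-F|\le L\tau\sqrt d=1$. With $v_t=\nabla\tilde F(Y_t)$, define
\begin{equation}\label{eq:abk}
\begin{gathered}
 a(t)=\frac1{2L^2}\int_0^t\|f_r\|^2\dd r,\qquad
 b(t)=a(1)-\frac1{L^2}\int_t^1\frac{\langle v_r,f_r\rangle}{2\sqrt r}\dd r,\\
 \kappa(t)=\frac{\langle v_t,X_1-X_t\rangle}{(1-t)L^2}.
\end{gathered}
\end{equation}
The function $a$ is nondecreasing and $\frac12$-Lipschitz, and $b$ is $1$-Lipschitz on
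$[\frac14,1]$. They serve as proxies for $H_t/L^2$ and $F(Y_t)/L^2$. The quantity
$\kappa(t)$ measures how well the local slope predicts the rest of the path.

\begin{lem}\label{lem:apriori}
If $C_0$ is large enough, there is an event $\mathcal G$ with
$\PP(\mathcal G)\ge1-\epsilon/16$ on which
\begin{itemize}
\item[(i)] $|H_t/L^2-a(t)|\le\delta$ for $0\le t\le1$;
\item[(ii)] $|F(Y_t)/L^2-b(t)|\le\delta$ for $\frac14\le t\le1$;
\item[(iii)] $a(s)\le\frac st\,a(t)+\delta$ for $\frac14\le s\le t\le1$;
\item[(iv)] $\int_s^t\frac{\kappa(r)}{2\sqrt r}\dd r\ge b(t)-b(s)-\delta$ for
$\frac14\le s\le t\le\frac12$, and $\int_{1/4}^{1/2}\kappa(r)^2\dd r\le24/\epsilon$.
\end{itemize}
\end{lem}

The proof is in Appendix \ref{app:apriori}. We now deduce the stability estimate. Set
\[
 \varrho(t)=\sqrt{2a(t)}\le\sqrt t,\qquad \chi(t)=\varrho(t)-\tfrac12,\qquad
 T(x)=\tfrac12(x+x^2),
\]
so that $a=\frac18+T(\chi)$. Note that $\chi(s)\ge0$ forces $s\ge\frac14$.

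\begin{lem}\label{lem:stab}
On $\mathcal G$, if $\chi(s)\ge0$, then
\begin{equation}\label{eq:mono}
 \varrho(s)\le\sqrt{s/t}\,\varrho(t)+4\delta\qquad\text{for all }t\in[s,1],
\end{equation}
and
\begin{equation}\label{eq:stab}
 b(s)+4\delta\ \ge\ \chi(s)+\tfrac12\big(1-\varrho(1)\big)^2
 +\tfrac12\big(\sqrt s\,\varrho(1)-\varrho(s)+4\delta\big).
\end{equation}
All three terms on the right of \eqref{eq:stab} are nonnegative.
\end{lem}

\begin{proof}
By Lemma \ref{lem:apriori}(iii), $\varrho(s)^2-\frac st\varrho(t)^2\le2\delta$. Dividing
by $\varrho(s)+\sqrt{s/t}\,\varrho(t)\ge\frac12$ gives \eqref{eq:mono}, and the case $t=1$
gives the last assertion.

For almost every $r\in[s,1]$ we have $\varrho'(r)=\|f_r\|^2/(2L^2\varrho(r))$. The
arithmetic--geometric mean inequality and \eqref{eq:mono} for the pair $(r,1)$ yield
\[
 \frac{\langle v_r,f_r\rangle}{2L^2\sqrt r}\le\frac{\|f_r\|}{2L\sqrt r}
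 \le\frac{\varrho'(r)}2+\frac{\varrho(r)}{4r}
 \le\frac{\varrho'(r)}2+\frac{\varrho(1)}{4\sqrt r}+\frac\delta r .
\]
Integrating over $[s,1]$ and using $\ln4<2$, we obtain
\[
 b(s)\ge\tfrac12\varrho(1)^2-\tfrac12\big(\varrho(1)-\varrho(s)\big)
 -\tfrac12\varrho(1)(1-\sqrt s)-2\delta .
\]
This rearranges to \eqref{eq:stab}.
\end{proof}

\subsection{Estimates for the guided step}
The next lemma, proved in Appendix \ref{app:guided}, shows that a guided step is
affordable when the local slope predicts the path well.

\begin{lem}\label{lem:guided}
For every guided plan with $t_n\in[\frac14,\frac12]$, the event
\[
 \big\{\kappa(t_n)\ge0.97,\ \ \psi_{n+1}>e^{L^2/8}\psi_n\big\}
\]
has probability at most $Ce^{-cL^2}$ under the spine law.
\end{lem}

\subsection{Estimates for the particle system}
Fix a plan, and let $u_j$ be the conditional mean of $\psi_{n+1}$ given the first $j$
stages of the chain. Thus $u_j=Q_{1-t_j}g(x_j)$ for $j\le n$, and $u_{n+1}=\psi_{n+1}$.
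Call a trajectory \emph{admissible} if
\begin{equation}\label{eq:adm}
 u_j\le m\,\psi_{j-1},\qquad j=1,\dots,n+1 .
\end{equation}
Let $\mathsf Q$ be the law of a free run, including its selected trajectory, and put
$\mathsf P=\hat Z\,\mathsf Q$. The first assertion below is the identity of \cite{ADH}.

\begin{lem}\label{lem:smc}
The measure $\mathsf P$ is a probability measure. Under it, the selected trajectory has
the spine law, and given this trajectory the particles form, up to relabeling, a run
pinned to it. Moreover, for $B\ge1$,
\[
 \mathsf P\big(\text{the selected trajectory is admissible and }\hat Z>B\big)
 \le28B^{-1/14}.
\]
\end{lem}

\begin{proof}
Let $\mathsf Q'$ be the following law. Draw a trajectory of the unweighted chain, give it
an independent uniform label at each stage, and generate the other particles by the usual
rule. Under $\mathsf Q$, the stage-$j$ ancestor of the selected trajectory is chosen with
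probability $w_j/\sum_iw_j^i$, whereas under $\mathsf Q'$ its label has probability $1/m$.
All other factors in the two laws agree. Hence
\[
 \frac{\mathrm d\mathsf Q}{\mathrm d\mathsf Q'}
 =\prod_{j=1}^{n+1}\frac{m\,w_j}{\sum_iw^i_j}=\frac{\psi_{n+1}}{\hat Z},
\]
where quantities without a superscript refer to the selected trajectory. So
$\mathsf P=\psi_{n+1}\mathsf Q'$, which proves the first assertion. The same argument,
stopped at stage $j$, gives $\E_{\mathsf Q}\hat Z_j=1$.

Put $U_0=1$ and
\[
 U_j=\frac1m\sum_{i=1}^m\hat Z_{j-1}\frac{u_j^i}{\psi^i_{j-1}},\qquad 1\le j\le n+1,
\]
where $u^i_j$ and $\psi^i_{j-1}$ are evaluated along particle $i$ of stage $j$. Then
$U_{n+1}=\hat Z$. A parent is picked with probability proportional to its weight, and
$u_j$ is a martingale of the chain. Therefore, for a particle generated by the usual
rule, $\hat Z_{j-1}u^i_j/\psi^i_{j-1}$ has conditional mean $U_{j-1}$ given the earlier
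stages.

It follows that $U_j$ is a $\mathsf Q$-martingale, and that it is the density of
$\mathsf P$ with respect to $\mathsf Q$ on the first $j$ stages. In particular
\[
 \E_{\mathsf P}\big[\hat Z_{j-1}/U_{j-1}\big]=\E_{\mathsf Q}\hat Z_{j-1}=1 .
\]
Under $\mathsf P$, the $m-1$ unpinned particles contribute to $U_j/U_{j-1}$ a term of mean
$(m-1)/m$. If the selected trajectory is admissible, the pinned particle contributes at
most $\hat Z_{j-1}/U_{j-1}$. Thus
$\E_{\mathsf P}[\mathbf 1_{\mathrm{admissible}}\,U_j/U_{j-1}]\le2$. If $\hat Z>B$, one of
these at most $14$ ratios exceeds $B^{1/14}$, and Markov's inequality finishes the proof.
\end{proof}

We also need the standard error bound for importance resampling.

\begin{lem}\label{lem:sir}
Let $(y,\overline Z)$ be a random pair with $\overline Z>0$ and
$\E[\overline Z\,\mathbf 1_A(y)]=\mu(A)$ for all Borel sets $A$. Select one of $R$
independent copies with probability proportional to its weight. For every $B>0$, the
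selected point has total variation error at most
$\E[\overline Z\,\mathbf 1_{\overline Z>B}]+B/R$.
\end{lem}

\begin{proof}
By symmetry and Jensen's inequality, the selected point lies in $A$ with probability at
least $\E[R\overline Z\,\mathbf 1_A(y)/(\overline Z+R-1)]$. On $\{\overline Z\le B\}$ we have
$R/(\overline Z+R-1)\ge1-B/R$. So this probability is at least
$\mu(A)-\E[\overline Z\,\mathbf 1_{\overline Z>B}]-B/R$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper} and Theorem \ref{thm:lower}}\label{sec:proof}
Assume \eqref{eq:regime} for the moment. With the convention $F(Y_{t_0})=0$, consider the
inequalities
\begin{equation}\label{eq:fav}
 H_{t_j}-F(Y_{t_{j-1}})\le\big(\tfrac18+7\delta\big)L^2 .
\end{equation}
A plain plan is \emph{favorable} for the path $X$ if \eqref{eq:fav} holds for
$1\le j\le n+1$. A guided plan is favorable if \eqref{eq:fav} holds for $1\le j\le n$, and
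in addition $t_n\in[\frac14,\frac12]$ and $\kappa(t_n)\ge0.97$. The following dichotomy is
the reason why boundedly many steps suffice.

\begin{prop}\label{prop:plan}
For every path in $\mathcal G$, a random plan is favorable with probability at least
$p_0:=\epsilon\delta^{13}/600$.
\end{prop}

\begin{proof}
If $\chi(1)\le4\delta$, then $H_1\le(\frac18+5\delta)L^2$, and the plain plan with $n=0$
is favorable. It has probability $1/25$.

Otherwise let $s_1<1$ be the first time at which $\chi=4\delta$. Then
$s_1\ge\varrho(s_1)^2\ge\frac14+4\delta$. Define the surplus
\[
 \eta:=b(s_1)+4\delta .
\]
By \eqref{eq:stab}, $\eta\ge4\delta$. Write $T^k$, $k\in\mathbb Z$, for the iterates of the
increasing bijection $T$ of $[0,\infty)$. For $j\ge2$, let $s_j$ be the first time at which
$\chi=T^{-(j-1)}(\eta)$, and let $s_j=1$ if there is none. Since $\chi\le\frac12$ and
$T(x)\le x$ on $[0,1]$, the sequence $(s_j)$ is nondecreasing. From $a=\frac18+T(\chi)$
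we get $a(s_1)\le\frac18+4\delta$ and, whenever $s_j<1$,
\begin{equation}\label{eq:ladder}
 a(s_{j+1})\le\tfrac18+T^{-(j-1)}(\eta)\le\tfrac18+b(s_j)+4\delta .
\end{equation}
The last inequality is the definition of $\eta$ when $j=1$, and follows from
\eqref{eq:stab} when $j\ge2$.

Combining \eqref{eq:ladder} with Lemma \ref{lem:apriori}(i), (ii) and the Lipschitz bound
on $b$, we find that \eqref{eq:fav} holds for $j=1$ if $t_1\le s_1$, and for $j\ge2$ if
\begin{equation}\label{eq:window}
 s_{j-1}<1,\qquad t_{j-1}\in[s_{j-1}-\delta,s_{j-1}],\qquad t_j\le s_j .
\end{equation}
Let $\mathcal T_k$ be the set of vectors $(s_j-\delta e_j)_{j\le k}$ with
$1>e_1>\dots>e_k>0$. These vectors are strictly increasing, and $\mathcal T_k$ has volume
$\delta^k/k!$. A random plan has density $n!/25$ on the ordered times of each type and
length $n$.

Direct iteration gives $T^3(\frac12)>\frac18$ and $T^6(\frac12)<0.028$. Since
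$T(x)\le0.514x$ on $[0,0.028]$,
\begin{equation}\label{eq:iter}
 T^{10}(\tfrac18)\le T^{13}(\tfrac12)\le0.028\cdot0.514^7<\tfrac1{3200}.
\end{equation}

\emph{Case 1: $\eta>1/3200$.} By \eqref{eq:iter}, $T^{-13}(\eta)>\frac12$, so $s_{14}=1$.
Let $n\le13$ be the number of indices with $s_j<1$. By \eqref{eq:window}, every plain plan
with $(t_1,\dots,t_n)\in\mathcal T_n$ is favorable. These plans have probability
$\delta^n/25\ge p_0$.

\emph{Case 2: $\eta\le1/3200$.} Since $\varrho(s_1)=\frac12+4\delta$, the estimate
\eqref{eq:stab} at $s_1$ shows that both $\frac12(1-\varrho(1))^2$ and
$\frac12(\sqrt{s_1}\varrho(1)-\frac12)$ are at most $\eta$. Hence
\[
 \varrho(1)\ge0.975,\qquad 2\sqrt{s_1}\le\frac{1+4\eta}{0.975}\le1.027 .
\]
In particular $\chi(1)>\frac18\ge400\eta$, so there is a first time $s_*>s_1$ at which
$\chi=400\eta$. The function $T^{10}$ is convex and vanishes at $0$, so
$T^{10}(400\eta)\le3200\,\eta\,T^{10}(\frac18)\le\eta$ by \eqref{eq:iter}. Therefore
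$s_*\le s_{11}$.

Applied to the pair $(s_1,s_*)$, the bound \eqref{eq:mono} gives
$\sqrt{s_*}\le\sqrt{s_1}\,(1+800\eta)$. Thus
\[
 s_*<\tfrac12,\qquad \sqrt{s_*}-\sqrt{s_1}\le1.027\cdot400\,\eta .
\]
On the other hand, \eqref{eq:stab} at $s_*$ gives $b(s_*)-b(s_1)\ge399\eta$. So $b$ rises at
almost the largest possible rate on $[s_1,s_*]$. By Lemma \ref{lem:apriori}(iv) and
$\eta\ge4\delta$,
\[
 \int_{s_1}^{s_*}\frac{\kappa(r)-0.97}{2\sqrt r}\dd r
 \ \ge\ 399\eta-\delta-0.97\cdot1.027\cdot400\,\eta\ \ge\ \frac\eta2-\delta\ \ge\ \delta .
\]
Let $I=\{r\in(s_1,s_*]:\kappa(r)\ge0.97\}$. Since $2\sqrt r\ge1$ on $I$, the
Cauchy--Schwarz inequality gives $\delta\le\int_I\kappa(r)\dd r\le(24|I|/\epsilon)^{1/2}$.
Hence $|I|\ge\epsilon\delta^2/24$.

For $r\in I$, define $n\in\{2,\dots,11\}$ by $s_{n-1}<r\le s_n$. By \eqref{eq:window},
every guided plan with $(t_1,\dots,t_{n-1})\in\mathcal T_{n-1}$ and $t_n=r$ is favorable.
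Integrating over $r\in I$, these plans have probability at least
$|I|\delta^{10}/25\ge p_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Suppose first that $\lambda\le c_0L^2$. Run the sampler with $m$ as in \eqref{eq:regime}
and with
\[
 B=\Big(\frac{1000}{\epsilon p_0}\Big)^{14},\qquad
 R_1=\Big\lceil\frac4{p_0}\ln\frac8\epsilon\Big\rceil,\qquad
 R_2=\Big\lceil\frac{2R_1B}\epsilon\Big\rceil .
\]
Since $\delta\ge1/L$, the numbers $1/p_0$, $B$, $R_1$, $R_2$ and $K$ are at most
$e^{C\lambda}$. As $\lambda\le L\sqrt\lambda$, the width $2KmR_1R_2$ satisfies the stated
bound.

\emph{One run.} Let $\mathsf P$ now denote the law of a free run with a random plan,
reweighted by $\hat Z$. By Lemma \ref{lem:smc}, it can be realized as follows. Draw a path
$X\sim\PP$ and an independent random plan, form the spine trajectory, and make a run
pinned to it. In particular the returned point is $X_1\sim\mu$, and given $X_1=y$ we
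obtain a run pinned at $y$ with a random plan.

Let $\mathcal F$ be the event that the plan is favorable for $X$. On $\mathcal F$, all
inequalities in \eqref{eq:adm} hold, except possibly the last one of a guided plan. That
one is controlled by Lemma \ref{lem:guided}, because $m\ge e^{L^2/8}$. By Lemma
\ref{lem:smc},
\[
 \mathsf P(\mathcal F,\ \hat Z>B)\le Ce^{-cL^2}+28B^{-1/14}\le\epsilon p_0/16,
\]
provided that $c_0$ is small enough. By Proposition \ref{prop:plan},
\[
 p(y):=\mathsf P(\hat Z\le B\mid X_1=y)
 \ge p_0\,\PP(\mathcal G\mid X_1=y)-\mathsf P(\mathcal F,\ \hat Z>B\mid X_1=y).
\]
By Markov's inequality, the first term is at least $p_0/2$ outside a set of $\mu$-measure
$\epsilon/8$, and the second is at most $p_0/4$ outside a set of $\mu$-measure
$\epsilon/4$. Therefore
\begin{equation}\label{eq:py}
 \mu\{y:p(y)<p_0/4\}\le3\epsilon/8 .
\end{equation}

\emph{Combining the runs.} Let $\mathsf P^*$ be the law of Steps 1--3 reweighted by
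$\hat Z^{(1)}$. Under $\mathsf P^*$ we have $y\sim\mu$. Given $y$, the variables
$\hat Z^{(1)},\dots,\hat Z^{(R_1)}$ are independent, each with the law of $\hat Z$ in a run
pinned at $y$. By exchangeability, for every measurable $\phi\ge0$,
\[
 \E\big[\overline Z\,\phi(y,\overline Z)\big]
 =\E_{\mathsf P^*}\Big[\frac{R_1/\hat Z^{(1)}}{\sum_i1/\hat Z^{(i)}}\,
 \phi(y,\overline Z)\Big]
 =\E_{\mathsf P^*}\phi(y,\overline Z).
\]
So $(y,\overline Z)$ satisfies the hypothesis of Lemma \ref{lem:sir}. Since
$\overline Z\le R_1\min_i\hat Z^{(i)}$, the bound \eqref{eq:py} gives
\[
 \E\big[\overline Z\,\mathbf 1_{\overline Z>R_1B}\big]
 =\mathsf P^*(\overline Z>R_1B)\le\int(1-p(y))^{R_1}\mu(\mathrm dy)
 \le\frac{3\epsilon}8+\frac\epsilon8 .
\]
By Lemma \ref{lem:sir}, the error of Step 4 is at most $\epsilon/2+R_1B/R_2\le\epsilon$.

\emph{The case $\lambda>c_0L^2$.} Put $u=3L\sqrt\lambda$. In a single round, evaluate $F$ at
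independent points $\xi_0,\dots,\xi_k\sim\gamma$, where
$k=\lceil8\lambda e^{L^2+3u}\rceil\le e^{CL\sqrt\lambda}$. Let $\theta=F(\xi_0)+L^2+2u$.
Accept each $\xi_i$, $i\ge1$, with probability $1\wedge e^{F(\xi_i)-\theta}$, and output the
first accepted point, or $0$ if there is none.

By (F1) and \eqref{eq:tail}, we have $L^2/2+u\le\theta\le L^2+3u$ with probability at least
$1-2e^{-4\lambda}$. For such $\theta$, an accepted point has law proportional to
$(g\wedge e^\theta)\gamma$, which is within $\mu(F>\theta)\le e^{-4\lambda}$ of $\mu$. Each
point is accepted with probability at least $e^{-\theta}/2$, so none is accepted with
probability at most $e^{-4\lambda}$. The total error is at most
$4e^{-4\lambda}\le\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
The upper bound in (c) is Theorem \ref{thm:upper}. The upper bound in (a) follows from
\eqref{eq:tail} and Lemma \ref{lem:sir}, with $y\sim\gamma$, $\overline Z=g(y)$,
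$B=e^{L^2/2+3L}$ and $R=\lceil8B\rceil$. We turn to the lower bounds.

\emph{Two targets.} In cases (a), (b) and (c), take respectively
\[
 z^*=(0,1),\qquad z^*=(\tfrac43,1),\qquad z^*=(0,2).
\]
Put $A=L/\|z^*\|$, so that $A^2/2$ equals $L^2/2$, $9L^2/50$ and $L^2/8$. Fix
$\vartheta\in(0,\frac1{10})$, and define on $\R^2$
\begin{gather*}
 \phi_0(z)=\tfrac12(z_1^2\wedge1),\qquad
 k(z)=\tfrac12\|z^*\|^2+\tfrac14\vartheta^2-\|z^*\|\,\|z-z^*\|,\\
 \phi_+=\phi_0\vee k,\qquad \phi_-(z)=\phi_+\big(z_1,\,z_2\wedge(1-\vartheta)\big).
\end{gather*}
Let $(\theta_1,\theta_2)$ be a uniformly random orthonormal pair in $\R^d$, and let $\Pi$ be
the projection onto the ball of radius $\sqrt d$. Set
\[
 z(x)=A^{-1}\big(\langle\theta_1,\Pi x\rangle,\langle\theta_2,\Pi x\rangle\big),\qquad
 F_i(x)=A^2\phi_i(z(x)),\quad i\in\{0,+,-\}.
\]
These functions are bounded and $L$-Lipschitz. Let $\mu_\pm$ be the targets defined by
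$F_\pm$, and let $\mathcal S=\{x:z_2(x)>\frac12\}$.

As $d\to\infty$, the law of $z(x)$ under $\gamma$ converges weakly to
$\mathcal N(0,A^{-2}\mathbf I_2)$. So $\mu_\pm(\mathcal S)$ tends to the mass of
$\{z_2>\frac12\}$ under the density proportional to $e^{A^2\Phi_\pm}$, where
$\Phi_\pm(z)=\phi_\pm(z)-\|z\|^2/2$. Now
\[
 \phi_0(z)-\tfrac12\|z\|^2\le-\tfrac12z_2^2,\qquad
 k(z)-\tfrac12\|z\|^2\le\tfrac14\vartheta^2-\tfrac12\|z-z^*\|^2 .
\]
Hence $\Phi_+\le0$ on $\{z_2\le\frac12\}$, while $\Phi_+(z^*)\ge\vartheta^2/4$. Replacing
$z_2$ by $z_2\wedge(1-\vartheta)$ does not increase $\|z\|$ and gives a point at distance at
least $\vartheta$ from $z^*$. Hence $\Phi_-\le-\vartheta^2/4$ on $\{z_2\ge\frac12\}$, while
$\Phi_-(0)\ge0$. By Laplace's method, for all large $L$ and then all large $d$,
\begin{equation}\label{eq:far}
 \mu_+(\mathcal S)-\mu_-(\mathcal S)\ge\tfrac34 .
\end{equation}

\emph{Where the targets agree.} We always have $\phi_+=\phi_-$ on the open set
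$\{z_2<1-\vartheta\}$. In case (c), $k<0$ on this set, so both functions equal $\phi_0$
there.

In case (b), both equal $\phi_0$ on $\{\|z\|<1-\vartheta\}$. Indeed, the vector
$(\frac32,\frac7{10})$ has norm at most $\frac53=\|z^*\|$, and
$\frac12z_1^2\ge\frac34z_1-\frac9{32}$. So for $\|z\|\le1$,
\begin{align*}
 \tfrac12z_1^2+\tfrac53\|z-z^*\|
 &\ge\tfrac34z_1-\tfrac9{32}+\big\langle(\tfrac32,\tfrac7{10}),z^*-z\big\rangle\\
 &\ge\tfrac{27}{10}-\tfrac9{32}-\big\|(\tfrac34,\tfrac7{10})\big\|
 >1.392>\tfrac{25}{18}+\tfrac14\vartheta^2,
\end{align*}
which says that $k(z)<\phi_0(z)$.

\emph{Coupling.} Take an algorithm with $N$ rounds, width $M$ and error at most $1/4$,
where $N=1$ in case (a) and $N=2$ in case (b). Run it on $F_0$, $F_+$ and $F_-$ with the
same internal randomness. Call a query $x$ of the run on $F_0$ \emph{revealing} if it is in
the first round and $\|z(x)\|\ge1-\vartheta$, or if it is in a later round and
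$z_2(x)\ge1-\vartheta$.

Suppose that no query is revealing. By the previous step and induction on the rounds, the
three runs make the same queries, and $F_+$ and $F_-$ have the same germ at each of them.
So the runs on $F_+$ and $F_-$ have the same output.

The first-round queries are independent of $(\theta_1,\theta_2)$. Since $F_0$ does not
involve $\theta_2$, all queries of its run are conditionally independent of $\theta_2$ given
$\theta_1$. Also $\|\Pi x\|\le\sqrt d$, and finitely many coordinates of a uniform unit
vector, multiplied by $\sqrt d$, converge in law to independent standard Gaussians. For
large $d$, each query is therefore revealing with probability at most
$2e^{-(1-\vartheta)^2A^2/2}$. Testing both outputs on $\mathcal S$ and averaging over
$(\theta_1,\theta_2)$, we get from \eqref{eq:far}
\[
 \tfrac34\le\tfrac14+\tfrac14+2NM\,e^{-(1-\vartheta)^2A^2/2}.
\]
Thus $NM\ge\frac18e^{(1-\vartheta)^2A^2/2}$. Since $\vartheta$ is arbitrary, the three lower
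bounds follow.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}
For targets with bounded Schr\"odinger--F\"ollmer drift, long-time ergodicity is not needed
to attain the optimal query exponent. A particle sampler on the unit time interval attains
it in $28$ rounds, in every dimension, whereas two rounds do not suffice.

Our bounds are asymptotic. The constant $C$ in Theorem \ref{thm:upper} is large, and we make
no claim about practical performance. We have not determined the least number of rounds,
which lies between $3$ and $28$, nor the exact exponent for two rounds. It is also open
whether a constant number of rounds can come within a polynomial factor of the sequential
optimum $Le^{L^2/8}$.

\appendix

\section{Proof of Lemma \ref{lem:apriori}}\label{app:apriori}
Given $X_1$, the path $X$ is a Brownian bridge. Hence, under $\PP$,
\[
 \mathrm dX_t=\frac{X_1-X_t}{1-t}\dd t+\mathrm dW'_t,\qquad
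 \mathrm d\bar X_s=-\frac{\bar X_s}{1-s}\dd s+\mathrm d\bar W_s,\qquad \bar X_s:=X_{1-s}.
\]
Here $W'$ is a Brownian motion in the filtration of $X$ enlarged by $X_1$, and $\bar W$ is
a Brownian motion in the filtration of $\bar X$. For $t\in[\frac14,1]$ put
\[
 \mathcal I_t=\int_{1/4}^t\frac{\langle v_r,\mathrm dW_r\rangle}{\sqrt r},\qquad
 \mathcal I'_t=\int_{1/4}^t\frac{\langle v_r,\mathrm dW'_r\rangle}{\sqrt r},\qquad
 \bar{\mathcal I}_t=\int_0^{1-t}\frac{\langle v_{1-s},\mathrm d\bar W_s\rangle}{\sqrt{1-s}}.
\]
These three integrals and the one in \eqref{eq:ito} are martingales in their own
filtrations, the third in reversed time. Each has quadratic variation at most $2L^2$. By
(F3), outside an event of probability $8e^{-6\lambda}$, all four are bounded in absolute
value by $5L\sqrt\lambda$ at all times. We work with these bounds. Part (i) then follows
from \eqref{eq:ito}, and $|H_t|\le L^2$ because $c_0$ is small.

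\emph{Part (ii).} Let
$\mathcal A_t=\int_t^1\frac1{2r}\big(\Delta\tilde F(Y_r)-\langle Y_r,v_r\rangle\big)\dd r$.
It\^o's formula, applied forward and then backward in time, gives
\begin{align*}
 \tilde F(Y_1)-\tilde F(Y_t)
 &=\mathcal A_t+\int_t^1\frac{\langle v_r,f_r\rangle}{\sqrt r}\dd r
   +\mathcal I_1-\mathcal I_t,\\
 \tilde F(Y_t)-\tilde F(Y_1)&=\mathcal A_t+\bar{\mathcal I}_t .
\end{align*}
Subtracting eliminates $\mathcal A_t$, the only term containing second derivatives:
\[
 \tilde F(Y_t)=\tilde F(Y_1)-\int_t^1\frac{\langle v_r,f_r\rangle}{2\sqrt r}\dd r
 -\tfrac12\big(\mathcal I_1-\mathcal I_t-\bar{\mathcal I}_t\big).
\]
Since $|\tilde F-F|\le1$ and $F(Y_1)=H_1$, we get $|F(Y_t)-L^2b(t)|\le CL\sqrt\lambda$.

\emph{Part (iii).} Fix $s<t$, and put $\sigma=\sqrt\lambda/L$, $p=1+1/\sigma$ and
$q=1+\sigma s/t$. Under the Wiener measure, $Y_s$ and $Y_t$ are standard Gaussian with
correlation $\sqrt{s/t}$. The variables $e^{H_s}$ and $e^{H_t}$ are functions of $Y_s$ and
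$Y_t$ respectively, with mean one. As $(p-1)(q-1)=s/t$, (F2) shows that $e^{H_s/p+H_t/q}$
has Wiener mean at most $1$. Equivalently,
\[
 \E_{\PP}\exp\Big(\sigma\Big[\frac{H_s}{1+\sigma}-\frac{(s/t)H_t}{1+\sigma s/t}\Big]\Big)\le1 .
\]
So the expression in square brackets is at most $6\lambda/\sigma$, outside an event of
probability $e^{-6\lambda}$. Since $|H_s|,|H_t|\le L^2$, this implies
\[
 H_s-\tfrac stH_t\le6\lambda/\sigma+2\sigma L^2=8L\sqrt\lambda,
\]
and hence $a(s)-\frac sta(t)\le18\sqrt\lambda/L$.

Take a union bound over the at most $2L^2$ pairs from the grid that divides $[\frac14,1]$
into $\lceil L\rceil$ equal parts. The function $(s,t)\mapsto a(s)-\frac sta(t)$ is
$C$-Lipschitz on $[\frac14,1]^2$, so (iii) follows for all $s\le t$.

\emph{Part (iv).} The integral $\int\langle v_r,\mathrm dX_r\rangle/(2\sqrt r)$ is a limit of
Riemann sums, so it is the same in the original and the enlarged filtration. Comparing its
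two decompositions gives
\[
 L^2\int_s^t\frac{\kappa(r)}{2\sqrt r}\dd r+\tfrac12(\mathcal I'_t-\mathcal I'_s)
 =L^2\big(b(t)-b(s)\big)+\tfrac12(\mathcal I_t-\mathcal I_s),
\]
which proves the first claim. For the second, write $X_1-X_r=\int_r^1f_t\dd t+W_1-W_r$. For
$r\le\frac12$ this gives $\E\kappa(r)^2\le2+2/((1-r)L^2)\le3$. By Markov's inequality,
$\int_{1/4}^{1/2}\kappa(r)^2\dd r\le24/\epsilon$ outside an event of probability
$\epsilon/32$.

The excluded events have total probability at most
$(8+2L^2)e^{-6\lambda}+\epsilon/32\le\epsilon/16$. \qed

\section{Proof of Lemma \ref{lem:guided}}\label{app:guided}
We may assume that $L$ exceeds a large absolute constant. Call an event \emph{negligible}
if it has probability at most $Ce^{-cL^2}$. Put $r=t_n$, condition on $X_r=x$, and drop the
subscripts $r,x$ in \eqref{eq:guided}. Set
\[
 \ell=L\sqrt{1-r},\qquad \Gamma=\gamma^{\otimes K},\qquad
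 G(\zeta)=F(\mathrm{end}(\zeta))-\ln Q_{1-r}g(x),\qquad \xi=K^{-1/2}\sum_k\zeta_k .
\]
Then $L^2/2\le\ell^2\le3L^2/4$, and $G$ is $\ell$-Lipschitz. Under the spine law,
$\zeta\sim\nu:=e^G\Gamma$ and $\zeta'\sim\Lambda=J\Gamma$ are independent, and
\begin{equation}\label{eq:ratio}
 \ln(\psi_{n+1}/\psi_n)=G(\zeta)-G(\zeta')+\ln J(\zeta')-\ln J(\zeta).
\end{equation}
The bounds \eqref{eq:tail} apply to $G$, with $\ell$ in place of $L$. By the
Cauchy--Schwarz inequality, events of $\Gamma$-probability at most $Ce^{-3L^2}$ are
therefore $\nu$-negligible.

The function $D$ is odd and $\ell$-Lipschitz, so $\|D\|_2\le\ell$ by (F1). Gaussian
integration by parts shows that its Hermite component of degree one is
$\langle\mathsf v,\cdot\rangle$, where $\mathsf v=\sqrt{1-r}\,\nabla\tilde F(x/\sqrt r)$. The
event $\{\kappa(r)\ge0.97\}$ is exactly
\[
 \mathcal E=\{\langle\mathsf v,\xi\rangle\ge0.97\ell^2\}.
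\]

\emph{Step 1: a lower bound on $J(\zeta)$.} Let $S=K^{-1/2}\sum_kD(\zeta_k)$, which is
$\ell$-Lipschitz in $\zeta$. Since $G$ depends only on $\xi$, the conditional law of $\zeta$
given $\xi$ is the same under $\nu$ and $\Gamma$. It is a standard Gaussian measure on an
affine subspace. By (F1), $S\ge\E[S\mid\xi]-\omega\ell^2$ outside a negligible event.
Moreover,
\[
 \E[S\mid\xi]=\sqrt K\,\mathcal U_{1/\sqrt K}D(\xi)
 =\langle\mathsf v,\xi\rangle+\mathcal R(\xi),\qquad
 \mathcal R=\sqrt K\,\mathcal U_{1/\sqrt K}D^\perp,
\]
where $D^\perp=D-\langle\mathsf v,\cdot\rangle$ has only Hermite components of degree at least
$3$. With $p=3L^2$, (F2) gives
\[
 \|\mathcal R\|_p\le\sqrt K\,\big\|\mathcal U_{\sqrt{p/K}}D^\perp\big\|_2
 \le p^{3/2}\ell/K\le e^{-1}.
\]
Thus $\Gamma(|\mathcal R(\xi)|>1)\le e^{-3L^2}$. On $\mathcal E$, we conclude that
$S\ge(0.97-2\omega)\ell^2$ outside a $\nu$-negligible event.

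By (F1), the $\Gamma$-probability that some $\alpha(\zeta_k)$ is clipped is at most
$2Ke^{-cK/L^2}$. The function $(K^{-1}\sum_kD(\zeta_k)^2)^{1/2}$ is $\ell/\sqrt K$-Lipschitz
and has $\Gamma$-mean at most $\ell$. So its square exceeds $(1+\omega)\ell^2$ with
$\Gamma$-probability at most $e^{-cK}$. As $K\ge L^8$, both events are $\nu$-negligible.

For $|s|\le\omega$ we have $|\ln(1+s)-s+s^2/2|\le\omega s^2$. Hence on $\mathcal E$, outside
a $\nu$-negligible event,
\begin{equation}\label{eq:J}
 \ln J(\zeta)\ge\tfrac45S-\tfrac{16}{25}\big(\tfrac12+\omega\big)(1+\omega)\ell^2
 \ge0.4557\,\ell^2 .
\end{equation}

\emph{Step 2: an upper bound on $G(\zeta)$.} By \eqref{eq:tail}, $G(\zeta)\le0.5001\ell^2$
outside a $\nu$-negligible event. Let $\mathcal E'$ be the event on which this bound and
\eqref{eq:J} both hold. Then $\mathcal E\setminus\mathcal E'$ is $\nu$-negligible, and on
$\mathcal E'$
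\[
 \frac{\mathrm d\nu}{\mathrm d\Lambda}=\frac{e^G}J\le e^{0.0444\ell^2}.
\]
By (F1), the product measure $\Lambda$ satisfies a logarithmic Sobolev inequality with
constant $(1+\omega)/(1-\omega)$. With $\bar G=\int G\dd\Lambda$, we obtain
$\Lambda(G>\bar G+0.3\ell^2)\le e^{-0.0449\ell^2}$. Therefore
\[
 \nu\big(\mathcal E'\cap\{G>\bar G+0.3\ell^2\}\big)\le e^{-0.0005\ell^2}.
\]

\emph{Step 3: the look-ahead variable $\zeta'$.} Let
$\sigma^2=\int\alpha^2\dd\gamma\le\frac{16}{25}\ell^2/K$. Since $\alpha$ is odd, both $\alpha$
and $\alpha^2$ have mean $\sigma^2$ under $(1+\alpha)\gamma$. Hence
\[
 \int\ln J\dd\Lambda\le\big(\tfrac12+\omega\big)K\sigma^2\le0.3201\,\ell^2 .
\]
Both $\ln J$ and $G$ are $\ell$-Lipschitz. By concentration under $\Lambda$, outside a
negligible event,
\[
 \ln J(\zeta')\le0.321\,\ell^2,\qquad G(\zeta')\ge\bar G-0.0001\,\ell^2 .
\]

Insert the three steps into \eqref{eq:ratio}. On $\mathcal E$, outside a negligible event,
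\[
 \ln(\psi_{n+1}/\psi_n)\le(0.3001+0.321-0.4557)\,\ell^2=0.1654\,\ell^2
 <\frac{\ell^2}6\le\frac{L^2}8 .
\]
All estimates are uniform in $x$, $r$ and $d$, which proves the lemma. \qed

\section{Proof of Proposition \ref{prop:euler}}\label{app:euler}
Here $g(x)$ is proportional to $1+e^{Lx-L^2/2}$, so $\ln g$ is $L$-Lipschitz. The Monte
Carlo drift at $(x,t)$ equals $L\Xi/(1+\Xi)\ge0$, where
\[
 \Xi=\frac1M\sum_{j=1}^Me^{L(x+\sqrt{1-t}\,\xi_j)-L^2/2}.
\]
Put $\vartheta=(1-\alpha)^2/4$. For $x\le\vartheta L$, the subadditivity of
$s\mapsto s^\alpha$ gives
\[
 \E\frac\Xi{1+\Xi}\le\E\,\Xi^\alpha
 \le M^{1-\alpha}e^{\alpha\vartheta L^2-\alpha(1-\alpha)L^2/2}\le e^{-\alpha\vartheta L^2}.
\]
So the drift accumulated until the scheme first exceeds $\vartheta L$ has mean at most
$Le^{-\alpha\vartheta L^2}$. By Markov's inequality and (F3), the probability that
$\tilde Y_N>\vartheta L$ is at most $Le^{-\alpha\vartheta L^2}+e^{-(\vartheta L-1)^2/2}$ once
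$\vartheta L\ge1$. This tends to zero uniformly in $N$, whereas
$\mu(\{x>\vartheta L\})\to\frac12$. \qed

\end{document}
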